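# A complete asymptotic classification of concave trace-form entropies by their maximum-entropy distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanel and Thurner sorted the entropies $S_g=\sum_i g(p_i)$, with $g$ continuous, concave and $g(0)=0$, by two scaling exponents $(c,d)$. Their scheme and its later extensions presuppose that certain limits exist. We classify all such entropies, except the trivial ones with $g$ linear near $0$, without assuming any limit. Two entropies are called equivalent if, uniformly over all energy spectra, every maximum-entropy distribution of either one with positive, uniformly small probabilities is close in total variation to one of the other. We prove that this happens exactly when their generalized exponentials are tail equivalent after an affine change of argument. Bounding the spread of the probabilities gives coarser classifications, which we also determine. For polynomial spread and $0<c<1$, an entropy is equivalent to the $\Gamma$-entropy $S_{c,d}$ if and only if it has exponents $(c,d)$, and the distance between the maximizers at equal mean energy then tends to zero. For $c=1$ the exponents do not suffice, and we find the exact domains of attraction, at polynomial spread, of the Boltzmann and stretched exponential distributions. Finally, no countable family of Borel exponents is a complete invariant for any of these classifications.

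---

Many generalized entropies have been proposed for strongly interacting systems. Their main use is to predict distribution functions, so one would like to know which of them still make different predictions when the system is large. We study this question for

$$S_g[p]=\sum_{i=1}^W g(p_i), \tag{1}$$

where $g$ is continuous and concave on $[0,1]$ and $g(0)=0$. These properties secure the first three Khinchin axioms. If $g$ is linear on some interval $[0,x_0]$, then $S_g$ is constant on all distributions with small entries. We discard this case and call every other such $g$ *admissible*. The entropy of the equidistribution is $S_g(W)=Wg(1/W)$, which we use for real $W\ge1$.

Hanel and Thurner [1] showed that the following two limits, if they exist and are suitably continuous in $\lambda$, must be powers:

$$\lim_{W\to\infty}\frac{S_g(\lambda W)}{S_g(W)}=\lambda^{1-c}, \tag{2}$$

$$\lim_{W\to\infty}\frac{S_g(W^\lambda)}{S_g(W)}\,W^{(\lambda-1)(c-1)}=\lambda^{d}. \tag{3}$$

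They represented each pair $(c,d)$ by a $\Gamma$-entropy $S_{c,d}\propto\sum_i\Gamma(1+d,1-c\ln p_i)$, whose distribution functions are Lambert-$W$ exponentials. The scheme was continued in [2,3] to a sequence of exponents $d_0=1-c,\ d_1=d,\ d_2,\dots$; see [4] for a recent review. Scaling along particular non-uniform families of distributions was studied in [5].

Two problems remain. First, the limits need not exist. For small $\eta>0$ the function

$$g(x)=\sqrt x\,(1+\eta\sin\ln x) \tag{4}$$

is admissible and violates Eq. (2). Second, the exponents are read off from equidistributions, although they are meant to label distribution functions. Ref. [1] expects the members of a class to behave alike for large systems, but notes that a limit theorem is lacking. We know of none in the later literature.

Here we define the classes directly through the predicted distributions and determine them for all admissible $g$. For $0<c<1$ this recovers the classes of [1,3] as exact domains of attraction and supplies the limit theorem. For $c=1$ it shows that the classes of [1] split.

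Our tools are classical. Helly's theorem is used as in Chebyshev approximation [6], and the notion of tail equivalence comes from extreme value theory [7]. The passage between $g$ and its derivative adapts the Potter bounds and the monotone density argument of regular variation [8]. For the correspondence between entropies and generalized exponentials see [9]. Formal statements and proofs are in the Supplementary Information (SI).

## I. Asymptotic comparison of entropies

A *system* is any finite list of energies $\epsilon_1,\dots,\epsilon_W$. A probability vector $p$ is a *$g$-equilibrium* if it maximizes $S_g$ among all probability vectors with the same mean energy $\sum_ip_i\epsilon_i$. Distances are measured in total variation, $\|p-\pi\|=\frac12\sum_i|p_i-\pi_i|$.

We call $t=\ln(1/x)$ the *scale* of a probability $x$. A *window* is a closed interval $I\subset[3,\infty)$ of length at least $1/2$, possibly unbounded. A distribution *lies in* $I$ if all its entries are positive and have their scales in $I$. The worst disagreement of $g$ with another admissible function $h$ on $I$ is

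$$\Delta(g,h;I)=\sup_{\epsilon,\,p}\ \inf_\pi\|p-\pi\|. \tag{5}$$

The supremum runs over all systems and all their $g$-equilibria lying in $I$. The infimum runs over the $h$-equilibria of the same system.

In the thermodynamic limit the window moves to infinity, and we must say how wide it may be. We use the rescalings $r^{(n)}_K(W)=\exp^{(n)}(K\ln^{(n)}W)$ of [3], where the superscripts on $\exp$ and $\ln$ denote iteration. For $K\ge2$ the windows of *depth* $n$ are

$$I_{n,K}(T)=\big[T,\ \ln r_K^{(n)}(e^T)\big],\qquad I_{\infty,K}(T)=[T,\infty). \tag{6}$$

Depth $0$ means $p_{\min}\ge p_{\max}/K$. Depth $1$ means polynomial spread, $p_{\min}\ge p_{\max}^K$. Depth $\infty$ puts no bound on the spread.

We write $g\preceq_n h$ if $\Delta(g,h;I_{n,K}(T))\to0$ as $T\to\infty$ for every $K$. If also $h\preceq_n g$, we write $g\approx_n h$ and call the entropies *equivalent at depth $n$*.

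## II. Classification of admissible entropies

Let $\partial g(x)$ be the set of slopes of the supporting lines of $g$ at $x$. The *slope curve* of $g$ is

$$\mathcal C_g=\{(t,y):\ t>0,\ y\in\partial g(e^{-t})\}.$$

Up to normalization, this is the graph of the generalized logarithm plotted against the scale.

An affine map $\ell(y)=ay+b$ *matches $g$ to $h$ on $I$ within $\eta$* if for every $(t,y)\in\mathcal C_g$ with $t\in I$ there is a point $(t',\ell(y))\in\mathcal C_h$ with $|t'-t|\le\eta$. Let $\delta(g,h;I)\in[0,\infty]$ be the infimum of the $\eta$ for which such a map exists.

The quantity $\delta$ concerns only two plane curves. Nevertheless it controls all systems at once. For all admissible $g,h$ and every window (SI, Theorem 1),

$$\tfrac15\big(1-e^{-\delta}\big)\ \le\ \Delta\ \le\ e^{\delta}-1. \tag{7}$$

Hence two entropies are equivalent at depth $n$ exactly when their slope curves can be matched in both directions, with vanishing error, on the windows of that depth. In particular, the class of $g$ depends only on its behavior near $0$.

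At infinite depth the classification takes a simpler form. Put $y_g=g'(0+)\le\infty$. Define the generalized exponential $\mathcal E_g(y)$ as the largest maximizer of $g(x)-yx$ on $[0,1]$. For smooth, strictly concave $g$ it is the inverse of $g'$. Then $g\approx_\infty h$ if and only if there are constants $a>0$ and $b$ with

$$ay_g+b=y_h\qquad\text{and}\qquad\lim_{y\uparrow y_g}\frac{\mathcal E_h(ay+b)}{\mathcal E_g(y)}=1 \tag{8}$$

(SI, Theorem 2). Neither result requires differentiability, strict concavity or the existence of an exponent.

## III. Reading the class from equidistributions

If one of the two entropies is reasonably smooth, equivalence can be decided from equidistributions alone. Put $s_g(t)=S_g(e^t)$ and $\psi(t)=h'(e^{-t})$.

We call an admissible $h$ *moderate* if, for large $t$, the function $\psi$ is $C^2$ with $\psi'>0$, and the local Tsallis index

$$q_h(t)=1-\psi''(t)/\psi'(t)$$

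stays in a compact subset of $(0,\infty)$. For Tsallis entropy $q_h\equiv q$. We do not ask $q_h$ to converge; for instance, the function in Eq. (4) is moderate.

Let $h$ be moderate and $g$ any admissible function. Then $g\approx_nh$ if and only if, for each $K$, there are $A_T>0$ and $B_T$ such that

$$s_g(t)=A_T\,s_h(t)+B_T+o\big(A_T\,s_h'(t)\big)\quad\text{uniformly on }I_{n,K}(T) \tag{9}$$

as $T\to\infty$ (SI, Theorem 3). For $n=0$ and Tsallis entropy, this condition is de Haan's extended regular variation [8, Ch. 3].

Equation (9) can be solved explicitly in three regimes (SI, Theorem 4). Call an eventually positive function $L$ *$n$-slow* if $L(t)/L(T)\to1$ uniformly on $I_{n,K}(T)$ for every $K$. In each regime $h$ is moderate.

- **Subcritical**, $\limsup q_h<1$. Then $g\approx_nh$ if and only if $s_g/s_h$ is $n$-slow.
- **Supercritical**, $\liminf q_h>1$. Then $g\approx_nh$ if and only if $s_g(\infty)<\infty$ and $\dfrac{s_g(\infty)-s_g}{s_h(\infty)-s_h}$ is $n$-slow.
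- **Critical**, $q_h(t)=1+O(1/t)$. Then $g\approx_1h$ if and only if, for some constant $A>0$, the remainder $R=s_g-As_h$ satisfies

$$\sup_{t\le t'\le2t}|R(t')-R(t)|=o(\psi'(t)). \tag{10}$$

## IV. The limit theorem for distribution functions

Definition (5) allows the two equilibria to have different mean energies. This freedom is not needed if $h$ is subcritical or supercritical, or if $h$ is critical and $n\le1$.

In these cases, let $p$ be a $g$-equilibrium lying in $I=I_{n,K}(T)$, and let $\pi$ maximize $S_h$ at the *same* mean energy. For large $T$,

$$\|p-\pi\|\le C\,\delta(g,h;I), \tag{11}$$

where $C$ depends only on $h$ and $K$ (SI, Theorem 5). So if $g\approx_nh$, the distance between the solutions of the two maximum-entropy problems tends to zero, uniformly in the spectrum and the number of states. By Eq. (7), the worst-case rate in Eq. (11) is sharp up to a constant factor when $\delta\le1$.

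## V. Special cases

We specify a reference entropy by its slope $\psi(t)$ for large $t$, and continue $h$ to $[0,1]$ along a tangent. Up to a positive factor and a linear term, the $\Gamma$-entropies of [1] are functions $h_{c,d,\theta}$ with

$$\psi(t)=e^{(1-c)t}(\theta+t)^d. \tag{12}$$

We also use the uniform convergence theorem [8, Thm. 1.2.1]: if $F$ is continuous and $F(u+v)-F(u)\to0$ as $u\to\infty$ for each $v>0$, then the convergence is uniform for bounded $v$. With $u=\ln^{(n+1)}W$, it turns a limit for each fixed $\lambda>1$ into a uniform limit on windows of depth $n$.

- **The classes $(c,d)$ with $0<c<1$.** Here $h_{c,d,\theta}$ is subcritical and $S_h(W)\sim W^{1-c}(\ln W)^d/c$. Therefore $g\approx_1h_{c,d,\theta}$ if and only if Eq. (3) holds for all $\lambda>1$. The class $(c,d)$ is exactly the depth-1 domain of attraction of its Lambert-$W$ exponential.

- **Higher exponents.** Let $n<\infty$, $0<d_0<1$ and $P(W)=\prod_{j=0}^n(\ln^{(j)}W)^{d_j}$. The entropy with $\psi(t)=P(e^t)$ is subcritical, and $S_h\sim P/(1-d_0)$. So $g\approx_nh$ if and only if $M=S_g/P$ satisfies $M(r^{(n)}_\lambda(W))/M(W)\to1$ for all $\lambda>1$. This is the $n$-th scaling relation of [3].

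- **Boltzmann–Gibbs entropy.** It is critical with $\psi'=1$. Its depth-1 class consists of those $g$ for which, for some $A>0$ and all $\lambda>1$,
$$S_g(W^\lambda)-S_g(W)-A(\lambda-1)\ln W\to0. \tag{13}$$
This is strictly stronger than $(c,d)=(1,1)$. It excludes, for example, the entropy with $S_g(W)\sim\ln W/\ln\ln W$ of [3].

- **Stretched exponentials.** For $d>0$, $d\ne1$, the function $h_{1,d,\theta}$ is critical and $s_h=t^d+d(\theta+1)t^{d-1}+O(t^{d-2})$. By Theorem 4(c), its class at every depth $n\ge1$ consists of those $g$ for which
$$S_g(W)=A\big[(\ln W)^d+d(\theta+1)(\ln W)^{d-1}\big]+B+o\big((\ln W)^{d-1}\big) \tag{14}$$
with constants $A>0$ and $B$. Thus $\theta$ is a further invariant.

- **The class $(1,0)$.** Tsallis entropies with $q>1$ are supercritical, with $S_h(\infty)-S_h(W)\propto W^{1-q}$. Different values of $q$ are inequivalent already at depth $0$.

**Table 1.** Some entropies listed in [1], with representatives of their depth-1 classes. Linear terms in $g$ are omitted.

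| $g(x)$ near $0$ | $(c,d)$ | representative |
|---|---|---|
| $x^q$, $0<q<1$ | $(q,0)$ | $h_{q,0,0}$ |
| $x^{1-\kappa}-x^{1+\kappa}$, $0<\kappa<1$ | $(1-\kappa,0)$ | $h_{1-\kappa,0,0}$ |
| $x^\beta\ln(1/x)$, $0<\beta<1$ | $(\beta,1)$ | $h_{\beta,1,0}$ |
| $x\ln(1/x)$ | $(1,1)$ | $h_{1,1,0}$ |
| $\Gamma(1+d,\ln(1/x))$, $d>0$ | $(1,d)$ | $h_{1,d,0}$ |
| $x\ln^d(1/x)$, $d>0$ | $(1,d)$ | $h_{1,d,-1}$ |
| $1-e^{-bx}$, $b>0$ | $(1,0)$ | Tsallis, $q=2$ |

### A note on the parameter $r$

The representatives in [1] carry a parameter $r$, regarded there as a finite-size effect. For $d\neq0$ it enters Eq. (12) through $\theta=dr/(1-(1-c)r)$. If $0<c<1$, it is indeed irrelevant at every depth, since changing $\theta$ multiplies $s_h$ by a factor tending to $1$.

If $c=1$ and $d>0$, $d\ne1$, Eq. (14) shows that different values of $r$ are inequivalent at depth $1$. For the same reason, the two entropies of class $(1,d)$ in Table 1 are then inequivalent, although they have the same exponents.

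## VI. A note on entropies of Rényi type

If $G$ is strictly increasing, $G(S_g)$ has the same equilibria as $S_g$, so the classification applies unchanged. Rényi entropy of order $0<q<1$ thus belongs with the class $(q,0)$, although its values on equidistributions give $(1,1)$.

The convergence statements extend further. Let $S=F(S_{g_1},\dots,S_{g_m})$, where $F$ is $C^1$ with positive partial derivatives, and let $g_j\approx_nh$ for all $j$ and one moderate $h$. Suppose that a positive $p$ maximizes $S$ at given mean energy. The directional derivatives at $p$, together with concavity, show that $p$ is an equilibrium of $g=\sum_jw_jg_j$, where $w_j>0$ are the partial derivatives of $F$ there.

Condition (S2) in the SI is preserved by such sums, with an error independent of the $w_j$. Hence $\delta(g,h;I_{n,K}(T))\to0$ uniformly in the $w_j$. By Eq. (7), the equilibria of $S$ lying in these windows approach equilibria of $h$.

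## VII. Discussion

For $0<c<1$, each scaling exponent now has an operational meaning. The exponent $c$ governs distributions of bounded spread, $d$ becomes visible at polynomial spread, and $d_n$ becomes visible at depth $n$. For $c=1$ the exponents lose information that affects the predicted distributions at order one.

No further exponents can repair this (SI, Theorem 6). At every depth, no sequence of real-valued Borel functions of $g$ is a complete invariant, even among entropies with $S_g(W)=\ln W+O(1)$. At infinite depth the same holds inside each class $(c,d)$ with $0<c<1$, even when all higher exponents vanish. This is why the invariant in Section II is a curve.

Our results concern ordinary mean-value constraints and equilibria whose probabilities are all positive and uniformly small. They do not cover condensates, for which the values of $g$ away from $0$ matter, or non-trace entropies beyond those of Section VI. Convergence at equal mean energy is proved only in the regimes of Section IV.

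---

# Supplementary Information

Throughout, $g$ and $h$ are admissible, and $n\in\{0,1,\dots,\infty\}$ unless restricted. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Adding a multiple of $x$ to $g$ shifts its slopes and $s_g$ by a constant and leaves its equilibria unchanged.

For $t>0$ write $\partial g(e^{-t})=[\varphi_g^-(t),\varphi_g^+(t)]$. By concavity, $\varphi^+_g(t)\le\varphi^-_g(t')$ for $t<t'$. The slopes at scales in $[t,t']$ fill the interval $[\varphi_g^-(t),\varphi_g^+(t')]$. Since $g$ is the integral of its derivative,

$$s_g(t)=\int_0^\infty\varphi^+_g(t+u)\,e^{-u}\,du. \tag{S1}$$

Two properties of windows follow directly from Eq. (6), for fixed $K$ and large $T$. If $m<n$, then $I_{m,K}(T)\subset I_{n,2}(T)$. For fixed $U$, the $U$-neighborhood of $I_{n,K}(T)$ lies in $I_{n,K'}(T-U)$ for some fixed $K'$. So a statement valid for all $K$ at depth $n$ is also valid at lower depths, and on windows enlarged by a constant.

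## Proposition 1

**Proposition.** Consider a system with $W\ge2$ states.

(a) A probability vector $\pi$ is an $h$-equilibrium if there are $\alpha,\beta$ with $\alpha+\beta\epsilon_i\in\partial h(\pi_i)$ for all $i$. The converse holds whenever some strictly positive probability vector has the same mean energy as $\pi$.

(b) Let $\tilde p_i\in(0,1)$, not necessarily normalized, satisfy $\alpha+\beta\epsilon_i\in\partial h(\tilde p_i)$. Then some $h$-equilibrium $\pi$ satisfies $\sum_i|\pi_i-\tilde p_i|=|1-\sum_i\tilde p_i|$.

*Proof.* Part (a) is the Lagrange multiplier rule for a concave function on an affine set meeting the interior of its domain [10, Thm. 27.4].

For (b), note that $f_i(x)=h(x)-(\alpha+\beta\epsilon_i)x$ is concave and maximal at $\tilde p_i$. Every probability vector maximizing $\sum_if_i(\pi_i)$ is an $h$-equilibrium. Choose a maximizer closest to $\tilde p$ in the $\ell^1$ norm. Suppose $\pi_i>\tilde p_i$ and $\pi_j<\tilde p_j$. Moving a little mass from $i$ to $j$ does not decrease the sum and decreases the distance, a contradiction. Hence $\pi-\tilde p$ has constant sign. ∎

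## Theorem 1 and proof

**Theorem 1.** Equation (7) holds for every window. Consequently $g\preceq_nh$ if and only if $\delta(g,h;I_{n,K}(T))\to0$ for every $K$, and $\approx_n$ is an equivalence relation.

*Proof. Upper bound.* Let $\ell$ match $g$ to $h$ on $I$ within $\eta$. Let $p$ be a $g$-equilibrium in $I$, with slopes $y_i=\alpha+\beta\epsilon_i\in\partial g(p_i)$. There are $\tilde p_i\in(0,1)$ with

$$\ell(y_i)\in\partial h(\tilde p_i),\qquad|\ln(\tilde p_i/p_i)|\le\eta.$$

Then $|1-\sum_i\tilde p_i|\le\sum_i|p_i-\tilde p_i|\le e^\eta-1$. Proposition 1(b) gives an $h$-equilibrium $\pi$ with $\|p-\pi\|\le e^\eta-1$.

*Lower bound.* We may assume $\Delta<1/5$. Fix $D$ with $\Delta<D<1/5$ and put

$$J_t=\big[\varphi_h^-(t-\ln(1+5D)),\ \varphi_h^+(t-\ln(1-5D))\big].$$

To each $(t,y)\in\mathcal C_g$ with $t\in I$, attach the closed strip $\{(a,b):ay+b\in J_t\}$. We show that any three strips meet.

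Take three such points $(t_j,y_j)$, and let $T=\min I$. Then $x_j=e^{-t_j}<1/20$. Form three blocks of $N_j=\lfloor1/(4x_j)\rfloor$ states of probability $x_j$. Their masses lie in $[1/5,1/4]$, so the remaining mass $P$ is at least $1/4$.

Divide it equally among $N_4=\lceil Pe^T\rceil$ further states. Since $Pe^T>5$, their probability $x_4=P/N_4$ has scale in $[T,T+\ln(6/5)]\subset I$. Choose $y_4\in\partial g(x_4)$, and give block $j$ the energy $y_j$. By Proposition 1(a), the resulting $p$ is a $g$-equilibrium in $I$.

There is an $h$-equilibrium $\pi$ with $\|p-\pi\|<D$. Averaging $\pi$ over each block preserves the block masses and the mean energy, and does not decrease $S_h$. So we may assume that $\pi$ has a constant value $\pi_j$ on block $j$.

Every block has $p$-mass at least $1/5$, so $|\pi_j/x_j-1|<5D$. In particular $\pi$ is positive. Proposition 1(a) gives $(a,b)$ with $ay_j+b\in\partial h(\pi_j)\subset J_{t_j}$ for $j=1,2,3$, as required.

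By Helly's theorem in the plane, every finite family of strips has a common point. If two strips have different $y$, their intersection is compact, so all strips have a common point. If all have the same $y$, the compact intervals $J_t$ meet pairwise, and the conclusion is the same.

A common point matches $g$ to $h$ within $-\ln(1-5D)$. Letting $D\downarrow\Delta$ gives $e^{-\delta}\ge1-5\Delta$.

Finally, $\approx_n$ is reflexive and symmetric by definition. Transitivity follows by composing affine maps, the second being chosen on an enlarged window. ∎

## Theorem 2 and proof

**Theorem 2.** The statements $g\preceq_\infty h$, $g\approx_\infty h$, and Eq. (8) for some $a>0$ and $b$, are equivalent.

*Proof.* Put $u=-\ln\mathcal E_g$ and $v=-\ln\mathcal E_h$. These functions are nondecreasing and left-continuous. Since $g$ is not linear near $0$, all slopes on $\mathcal C_g$ are below $y_g$, and $u(y)\to\infty$ as $y\uparrow y_g$. For $y$ near $y_g$, the points of $\mathcal C_g$ at height $y$ have scales $[u(y),u(y+)]$. The same holds for $h$.

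Assume Eq. (8) and let $\ell(y)=ay+b$. Then $v\circ\ell-u\to0$, and the same holds for the right limits. So both endpoints of the two intervals of scales approach each other. Theorem 1 gives $g\approx_\infty h$, which implies $g\preceq_\infty h$.

Now assume $g\preceq_\infty h$. For each $\eta>0$, some $\ell$ matches $g$ to $h$ within $\eta$ on a half-line. As $y\uparrow y_g$, we have $\ell(y)<y_h$ and $\ell(y)\to y_h$. So $\ell$ is increasing and $\ell(y_g)=y_h$. For $y$ near $y_g$,

$$v(\ell(y))-\eta\le u(y)\le v(\ell(y)+)+\eta.$$

Taking left limits in the second inequality replaces $v(\ell(y)+)$ by $v(\ell(y))$. It remains to find one $\ell$ that works for every $\eta$.

After adding linear terms we may assume $y_g=y_h\in\{0,\infty\}$. For increasing affine maps fixing this endpoint, define

$$D(\ell)=\limsup_{y\uparrow y_g}|v(\ell(y))-u(y)|,\qquad N(m)=\limsup_{y\uparrow y_g}|u(m(y))-u(y)|.$$

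We have maps $\ell_k$ with $D(\ell_k)\to0$, and we need one with $D(\ell)=0$. Clearly $N(m^{-1})=N(m)$, and the triangle inequality gives

$$N(mm')\le N(m)+N(m'),\qquad N(\ell^{-1}\ell')\le D(\ell)+D(\ell'),\qquad D(\ell m)\le D(\ell)+N(m).$$

*One-parameter case.* Suppose that $\ell_k=\ell_*m_{s_k}$ for a fixed $\ell_*$, where $m_s$ is either the group $y\mapsto e^sy$ or the group $y\mapsto y+s$. The function $\nu(s)=N(m_s)$ is even and subadditive. It is nondecreasing in $|s|$ because $u$ is monotone.

If $\nu(1)=0$, then $\nu\equiv0$. Hence $D(\ell_*)\le D(\ell_k)$ for all $k$, and $D(\ell_*)=0$.

If $\nu(1)>0$, then $\nu(s)\ge\nu(1)/j$ whenever $|s|\ge1/j$. Since $\nu(s_l-s_k)\le D(\ell_k)+D(\ell_l)$, the sequence $s_k$ is Cauchy. Let $s$ be its limit. For fixed $k$ and large $l$ we have $|s-s_k|\le2|s_l-s_k|$, so $\nu(s-s_k)\le2D(\ell_k)$. Therefore $D(\ell_*m_s)\le3D(\ell_k)$ for all $k$, and $D(\ell_*m_s)=0$.

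*Reduction to this case.* If $y_g=0$, all $\ell_k$ are dilations. If $y_g=\infty$, let $\nu_1$ be the value of $N$ at the translation by $1$.

If $\nu_1=0$, then $N$ vanishes on all translations. We may replace each $\ell_k$ by its linear part without changing $D$, which leaves only dilations.

If $\nu_1>0$, then every $m$ of slope different from $1$ has $N(m)\ge\nu_1$, because $m(y)$ or $m^{-1}(y)$ eventually exceeds $y+1$. So the slopes of the $\ell_k$ are eventually equal, and these maps differ only by translations. ∎

## Theorem 3 and proof

**Theorem 3.** For moderate $h$ the following are equivalent.

(i) $g\preceq_nh$.

(ii) $g\approx_nh$.

(iii) For every $K$, Eq. (9) holds with some $A_T>0$ and $B_T$.

(iv) For every $K$ there are $A_T>0$ and $B_T$ such that

$$\varphi_g^\pm(t)=A_T\psi(t)+B_T+o\big(A_T\psi'(t)\big)\quad\text{uniformly on }I_{n,K}(T). \tag{S2}$$

*Proof.* We drop the index $T$. For large $t$ we have $-M\le\psi''/\psi'\le\gamma$, with constants $M>0$ and $0<\gamma<1$. Hence $\psi'(t+u)\asymp\psi'(t)$ for bounded $u$, and $s_h'\asymp\psi'$ by Eq. (S1). Also, a number has the form $\psi(t)+o(\psi'(t))$ exactly when it has the form $\psi(t+o(1))$.

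*(i) ⇒ (iv).* Theorem 1 gives $a,b$ with $a\varphi_g^\pm(t)+b=\psi(t+o(1))$ on the window. Comparing $t=T$ with $t=T+1/2$ shows that $a>0$ for large $T$. Take $A=1/a$ and $B=-b/a$.

*(iv) ⇒ (ii).* The map $y\mapsto(y-B)/A$ matches $g$ to $h$ within $o(1)$. For the other direction, fix $\eta>0$ and use Eq. (S2) on an enlarged window. For large $T$,

$$\varphi_g^-(t-\eta)\le A\psi(t)+B\le\varphi_g^+(t+\eta).$$

Thus $y\mapsto Ay+B$ matches $h$ to $g$ within $\eta$. Theorem 1 gives (ii), which implies (i).

*(iii) ⇒ (iv).* Fix $0<\eta<1$. The slope of the chord of $g$ between the scales $t$ and $t+\eta$ is

$$Q_g(t)=\frac{s_g(t)-e^{-\eta}s_g(t+\eta)}{1-e^{-\eta}}\in\big[\varphi^+_g(t),\varphi^-_g(t+\eta)\big].$$

Equation (9) on an enlarged window gives $Q_g=AQ_h+B+o(A\psi')$. Using this at $t-\eta$ and at $t$, we get

$$A\psi(t-\eta)+B-o(A\psi'(t))\le\varphi_g^\pm(t)\le A\psi(t+\eta)+B+o(A\psi'(t)).$$

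The error in Eq. (S2) is therefore at most $(C\eta+o(1))A\psi'(t)$, and $\eta$ is arbitrary.

*(iv) ⇒ (iii).* The integral (S1) reaches beyond the window, so we first bound the growth of $\varphi=\varphi_g^+$. Put

$$V(t)=\frac{\varphi(t+1)-\varphi(t)}{\psi(t+1)-\psi(t)}.$$

If Eq. (S2) holds at $t$ and $t+1$, then $V(t)=A(1+o(1))$. Thus $V$ is eventually positive and $V(t+1)/V(t)\to1$. Fix $\gamma'\in(\gamma,1)$. Summing unit increments gives, for large $t$ and all $u\ge0$,

$$0\le\varphi(t+u)-\varphi(t)\le CV(t)\psi'(t)e^{\gamma'u},\qquad0\le\psi(t+u)-\psi(t)\le C\psi'(t)e^{\gamma'u}.$$

Fix $U\ge1$, choose $A,B$ for the window enlarged by $U$, and put $E=\varphi-A\psi-B$. Let $t$ lie in the original window. Then $E(t+u)=o(A\psi'(t))$ uniformly for $0\le u\le U$. For large $T$ we also have $|E(t+u)|\le CA\psi'(t)e^{\gamma'u}$ for all $u\ge0$, with $C$ independent of $U$. By Eq. (S1),

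$$|s_g(t)-As_h(t)-B|\le\int_0^\infty|E(t+u)|e^{-u}du\le\big(o(1)+Ce^{-(1-\gamma')U}\big)A\psi'(t).$$

Letting $U\to\infty$ sufficiently slowly with $T$ proves Eq. (9). ∎

## Theorem 4 and proof

**Theorem 4.** Let $h$ be moderate.

(a) If $h$ is subcritical, then $g\approx_nh$ if and only if $s_g/s_h$ is $n$-slow.

(b) If $h$ is supercritical, then $g\approx_nh$ if and only if $s_g(\infty)<\infty$ and $(s_g(\infty)-s_g)/(s_h(\infty)-s_h)$ is $n$-slow.

(c) If $h$ is critical, then $g\approx_1h$ if and only if Eq. (10) holds for some $A>0$. If moreover $\psi'(t)\asymp t^{d-1}$ with $d\ne1$, this is equivalent to $s_g=As_h+B+o(t^{d-1})$ with constants $A>0$ and $B$, and also to $g\approx_\infty h$.

*Proof of (a) and (b).* In case (a), $\psi'$ grows at least exponentially, so $s_h\asymp\psi'$. In case (b), $\psi'$ decays at least exponentially. After subtracting a linear term from $h$, we then have $s_h(\infty)=0$ and $|s_h|\asymp\psi'$. In both cases Eq. (9) becomes

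$$s_g=A_Ts_h\,(1+o(1))+B_T. \tag{S3}$$

The stated conditions imply this, with $B_T=0$ in (a) and $B_T=s_g(\infty)$ in (b).

For the converse, suppose that two pairs $(A,B)$ and $(\tilde A,\tilde B)$ satisfy Eq. (S3) at both $t$ and $t+1$. Since $s_h(t+1)-s_h(t)\asymp\psi'(t)$, subtracting the equations gives

$$\tilde A/A\to1,\qquad\tilde B-B=o(A\psi'(t)). \tag{S4}$$

Let $(a_k,b_k)$ be pairs for the windows $[k,k+2]$, and put $w_k=a_k\psi'(k)$. By Eq. (S4), $a_{k+1}/a_k\to1$ and $b_{k+1}-b_k=o(w_k)$.

In case (a), $\liminf w_{k+1}/w_k>1$, so summation gives $b_k=o(w_k)$.

In case (b), $\limsup w_{k+1}/w_k<1$. So $w_k\to0$, and $b_k$ converges to some $b$ with $b_k-b=o(w_k)$. It follows that $s_g(\infty)=b$. Subtracting $bx$ from $g$, we again have $b_k=o(w_k)$.

Now take a window of depth $n$, with $K\ge3$ so that its length exceeds $1$. Consider the end where $|s_h|$ is smallest: the left end in (a), the right end in (b). Compare $(A_T,B_T)$ there with the appropriate $(a_k,b_k)$ by Eq. (S4). This gives $B_T=o(A_T|s_h|)$ at that end, and hence on the whole window. If $n=\infty$ in case (b), letting $t\to\infty$ gives $B_T=0$ directly.

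Thus $s_g/s_h=A_T(1+o(1))$ on the window, so this ratio is $n$-slow.

*Proof of (c).* Criticality gives $\psi'(t')\asymp\psi'(t)$ for $t\le t'\le Kt$. Assume $g\approx_1h$, and let $(a_k,b_k)$ be pairs from Eq. (9) for the windows $[2^k,2^{k+2}]$.

On the overlap of two consecutive windows, $s_h$ increases by an amount comparable to $2^k\psi'(2^k)$. Computing the increment of $s_g$ there in both ways gives

$$|a_{k+1}-a_k|=o\big(2^{-k}(a_k+a_{k+1})\big).$$

Hence $a_k=A+o(2^{-k})$ for some $A\in(0,\infty)$. On the $k$-th window,

$$R=(a_k-A)s_h+b_k+o(\psi')$$

therefore has oscillation $o(\psi'(2^k))$. Every interval $[t,2t]$ lies in such a window, which proves Eq. (10). Conversely, finitely many applications of Eq. (10) give Eq. (9) on $[T,KT]$, with $A_T=A$ and $B_T=R(T)$.

Finally, let $\psi'\asymp t^{d-1}$ and sum Eq. (10) over dyadic intervals. For $d>1$ this gives $R=o(t^{d-1})$. For $d<1$ it shows that $R$ has a limit $B$ and that $R-B=o(t^{d-1})$. In both cases Eq. (9) holds at depth $\infty$ with constant coefficients. So $g\approx_\infty h$, which in turn implies $g\approx_1h$. ∎

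## Theorem 5 on equal mean energies, and its proof

**Theorem 5.** Let $h$ be moderate. Assume that it is subcritical or supercritical, or that it is critical and $n\le1$. For every $K$ there are $C$ and $T_0$, independent of $g$, with the following property. If $T\ge T_0$, if $p$ is a $g$-equilibrium lying in $I=I_{n,K}(T)$, and if $\pi$ is an $h$-equilibrium of the same system with the same mean energy, then $\|p-\pi\|\le C\delta(g,h;I)$.

*Proof. Step 1: a monotonicity property.* Let $\tilde I$ be the $1/2$-neighborhood of $I$. For $t_*\in\tilde I$ put

$$m(t)=|\psi(t)-\psi(t_*)|/\psi'(t).$$

We claim that there is a constant $\kappa_0>0$ such that $m(t_2)\ge\kappa_0m(t_1)$ whenever $t_2\in\tilde I$ and $t_1$ lies between $t_*$ and $t_2$.

In the critical case this holds because $\psi'$ varies by a bounded factor on $\tilde I$. In the subcritical case, $\psi''/\psi'$ lies between two positive constants. To the left of $t_*$, the function $m$ then increases with the distance from $t_*$. To the right, $m(t)\asymp\min(t-t_*,1)$. The supercritical case is the same with the two sides exchanged.

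*Step 2: comparison with an unnormalized solution.* Taking $C\ge2$, we may assume $\delta<1/2$. Fix $\delta'\in(\delta,1/2)$ and put $\eta=e^{\delta'}-1\le2\delta'$.

As in Theorem 1, there are $\tilde p_i=e^{-\tilde t_i}$ with $|\ln(\tilde p_i/p_i)|\le\delta'$ such that $z_i=\psi(\tilde t_i)$ is an affine function of $\epsilon_i$. Note that

$$|\tilde p_i-p_i|\le\eta\min(p_i,\tilde p_i),\qquad\sum_i\tilde p_i\le2.$$

Since $p$ is positive, Proposition 1(a) gives $z_i+\omega_i\in\partial h(\pi_i)$, where $\omega_i$ is also affine in $\epsilon_i$. Near $\tilde p_i$ the function $h$ is differentiable and strictly concave, so $\tilde p_i-\pi_i$ has the same sign as $\omega_i$.

Put $\rho_i=|\pi_i/\tilde p_i-1|$ and $\mu_i=|\omega_i|/\psi'(\tilde t_i)$. If $|\ln(\pi_i/\tilde p_i)|\le1$, the mean value theorem shows that $\rho_i$ and $\mu_i$ are comparable. Otherwise, including the case $\pi_i=0$, both are bounded below by a positive constant. Hence $\min(\rho_i,1)$ and $\min(\mu_i,1)$ are always comparable.

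Let $X_\pm$ be the sum of $\tilde p_i\rho_i$ over the states with $\pm\omega_i>0$, and put $\xi=\min(X_+,X_-)$. Normalization gives $|X_+-X_-|\le\eta$ and $\xi\le X_-\le1$. Therefore

$$\|p-\pi\|\le\tfrac12(\eta+X_++X_-)\le\eta+\xi. \tag{S5}$$

The vectors $p$ and $\pi$ have the same mass and mean energy, so $\sum_i(p_i-\pi_i)\omega_i=0$. Consequently

$$\sum_i\tilde p_i\rho_i|\omega_i|=\sum_i(\tilde p_i-p_i)\omega_i\le\eta\sum_i\tilde p_i|\omega_i|. \tag{S6}$$

*Step 3: bounding $\xi$.* Assume $\xi>0$, so that $\omega$ takes both signs. There is a constant $\kappa\in(0,1]$ such that

$$\rho_j\ge\kappa\min(\rho_i,1)\quad\text{whenever }\omega_i\omega_j>0\text{ and }|\omega_j|\ge|\omega_i|. \tag{S7}$$

Indeed, if all $z_i$ are equal, then $\mu_i$ is proportional to $|\omega_i|$. Otherwise $\omega_i$ is an affine function of $z_i$ that vanishes at $\psi(t_*)$ for some $t_*\in\tilde I$. Then $\mu_i$ is proportional to $m(\tilde t_i)$, and Step 1 applies.

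Consider the states on which $\omega$ has one fixed sign, and let $Z=\sum\tilde p_i\rho_i|\omega_i|$ over these states. Those with $\rho_i<\xi/4$ contribute at most $\xi/2$ to $\sum\tilde p_i\rho_i$. The others therefore contribute at least $\xi/2$. Let $\omega_*$ be the smallest $|\omega_i|$ among the latter. Then $Z\ge\omega_*\xi/2$.

The states with $|\omega_i|<\omega_*$ contribute at most $2\omega_*\le4Z/\xi$ to $\sum\tilde p_i|\omega_i|$. By Eq. (S7), the remaining states have $\rho_i\ge\kappa\xi/4$, so they contribute at most $4Z/(\kappa\xi)$. Adding both signs and using Eq. (S6),

$$\sum_i\tilde p_i|\omega_i|\le\frac8{\kappa\xi}\sum_i\tilde p_i\rho_i|\omega_i|\le\frac{8\eta}{\kappa\xi}\sum_i\tilde p_i|\omega_i|.$$

Thus $\xi\le8\eta/\kappa$. Insert this in Eq. (S5) and let $\delta'\downarrow\delta$. ∎

## Theorem 6 on the incompleteness of exponents, and its proof

For $\sigma,\tau\in\{0,1\}^{\mathbb N}$, write $\sigma\sim\tau$ if they differ in only finitely many places. Admissible functions carry the uniform metric.

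**Theorem 6.**

(a) There are admissible $g_\sigma$ with $S_{g_\sigma}(W)=\ln W+O(1)$ such that, at every depth $n$, we have $g_\sigma\approx_ng_\tau$ if and only if $\sigma\sim\tau$.

(b) Let $h=h_{c,d,\theta}$ with $0<c<1$. There are admissible $g_\sigma$, equivalent to $h$ at every finite depth, such that $g_\sigma\approx_\infty g_\tau$ if and only if $\sigma\sim\tau$.

(c) No sequence of real-valued Borel functions of $g$ is a complete invariant for $\approx_n$ on the family in (a), or for $\approx_\infty$ on the family in (b).

*Proof.* Fix a smooth function $\chi\ge0$, not identically zero, supported in $(0,1)$, with $|\chi'|,|\chi''|\le1/4$. In both constructions we set $g_\sigma(x)=\int_0^x\psi_\sigma(\ln(1/u))\,du$. If $\sigma\sim\tau$, the two functions will agree near $0$ and so be equivalent at every depth.

(a) Let

$$\psi_\sigma(t)=t+\sum_k\sigma_k\chi(t-k).$$

Then $3/4\le\psi_\sigma'\le5/4$ and $|\psi_\sigma''/\psi_\sigma'|\le1/3$. So $g_\sigma$ is moderate, and $s_{g_\sigma}(t)=t+O(1)$ by Eq. (S1).

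Suppose $g_\sigma\approx_0g_\tau$. By Eq. (S2), $\psi_\sigma=A_k\psi_\tau+B_k+o(A_k)$ on $[k,k+1]$. Both functions equal $t$ at the endpoints, so $A_k\to1$ and $(A_k-1)k+B_k\to0$. Hence $\psi_\sigma-\psi_\tau\to0$, which forces $\sigma\sim\tau$.

(b) Let $\chi_k(t)=\chi(\ln^{(k)}t-m_k)$, taken to be zero where the iterated logarithm is undefined. Choose $m_k\ge1$ so large that the supports are disjoint and move to infinity, and that $|\chi_k'|,|\chi_k''|\le(1-c)/(4k)$. We also require $\psi'/\psi>(1-c)/2$ on the supports. Put

$$L_\sigma=\exp\Big(\sum_{k\ge1}\sigma_k\chi_k\Big),\qquad\psi_\sigma=L_\sigma\psi.$$

Then $\psi_\sigma$ is nondecreasing and $\psi_\sigma''/\psi_\sigma'\to1-c$. So $g_\sigma$ is admissible, moderate and subcritical. Dominated convergence in Eq. (S1) gives $s_{g_\sigma}/s_h=L_\sigma(1+o(1))$.

On a window of finite depth $n$, the function $\ln^{(n)}t$ varies by $\ln K$, so $\ln^{(n+1)}t$ varies by $o(1)$. The terms with $k\le n$ vanish for large $t$. The sum of the remaining terms is a Lipschitz function of $\ln^{(n+1)}t$, because their supports are disjoint and $\ln$ is $1$-Lipschitz on $[1,\infty)$. Hence $L_\sigma$ is $n$-slow, and Theorem 4(a) gives $g_\sigma\approx_nh$.

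By the same theorem, $g_\sigma\approx_\infty g_\tau$ requires $L_\sigma/L_\tau$ to converge. This ratio equals $1$ between the supports, so it converges only if $\sigma\sim\tau$.

(c) We use the standard zero–one argument for tail equivalence of sequences. In both constructions $\sigma\mapsto g_\sigma$ is continuous. Suppose that $F_1,F_2,\dots$ are Borel and constant on equivalence classes. Then each $F_j(g_\sigma)$ is unchanged when finitely many $\sigma_k$ are changed.

Let the $\sigma_k$ be independent fair coin tosses. By Kolmogorov's zero–one law, all $F_j(g_\sigma)$ are constant on one set of probability one. Each class of $\sim$ is countable and has probability zero, so this set meets uncountably many classes. The $F_j$ therefore take the same values on inequivalent entropies. ∎
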